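# Transfer of Nonlinear Invariance to Unseen Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**—Invariant risk minimization seeks predictors that are invariant across a few training environments, in the hope that they remain invariant in others. For linear representations, a general position condition guarantees this. Finding its counterpart for unrestricted representations was left open, and the general guarantee available on continuous inputs requires uncountably many training environments. We give a necessary and sufficient condition. Associate to each environment the residual measures $\mathbb E[(Y-v)\,\mathbb I(X\in\cdot)]$, indexed by a level $v$. For non-atomic inputs, and under a Slater-type condition met by the standard models, invariance transfers to a new environment if and only if its residual is a combination of the training residuals with coefficients that are rational functions of $v$. The number of environments needed to certify invariance over a family is therefore its rank over the field of rational functions. For the scalar relaxation used in practice, it is the linear dimension of the family, which is at most twice the rank minus one. We also give a criterion for vector labels and show that deciding transfer on finite input spaces is coNP-hard.

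**Index Terms**—Invariant risk minimization, domain generalization, calibration, environment complexity, vector measures.

## I. Introduction

Training data are often collected under several conditions, such as different hospitals, devices, or locations, and the resulting predictor is then deployed under yet another. One way to prepare for this change is to retain only those relations between inputs and labels that hold in every training environment [1]. Invariant risk minimization (IRM) does so by seeking a representation on top of which the same classifier is optimal in all of them [2]. Its justification rests on a question raised in [2] and again in [3]: when does invariance across the training environments imply invariance across unseen ones?

For linear representations, the answer is well understood. Invariance transfers when the environments are in *linear general position*, which holds generically once their number is of the order of the dimension [2]. Sharp thresholds are known for Gaussian models [4], and other linear methods need fewer environments [5], [6]. The authors of [2] left a nonlinear counterpart of general position as an open problem. They also asked what is gained by enforcing invariance over richer classifiers than the scalar ones used in practice.

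Existing nonlinear results leave a wide gap. For analytic families on finite spaces, almost every pair of environments suffices. On infinite spaces, and for scalar classifiers, the corresponding guarantee requires a set of training parameters of positive measure [3]. In the other direction, [4] constructs predictors with a small invariance penalty that fail on environments far from the training ones. Other works identify causal variables under an exponential family model [7] or restrict the representation to select coordinates [8]. None of these determines the environments to which a finite training set transfers exact invariance.

The difficulty is that invariance imposes one constraint for each value of the predictor, and that the constraints depend on its level sets. The resulting feasible set is non-convex, and even on a finite space the question is computationally hard (Example 1).

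In this work, we show that non-atomic inputs reduce the question to linear algebra. After introducing the residual of an environment (Section II), we prove that, under a strict feasibility condition, transfer is equivalent to linear dependence of residuals over the rational functions (Theorem 1). We then treat scalar classifiers (Theorem 2) and vector labels (Theorem 3). These criteria give the exact number of environments needed to certify invariance, and show that unrestricted classifiers save less than half of those needed by scalar ones (Section IV). Finally, we evaluate them on three standard models (Section V).

In what follows, $\mathbb I$ is the indicator function and $\|\cdot\|$ is the total variation norm of a signed measure. We write $\mathbb R(v)$ for the field of real rational functions and $\operatorname{ri}$ for the relative interior of a convex set. Inside expectations, $f$ stands for $f(X)$. All statements concern population distributions.

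## II. Invariant Predictors and Residuals

### A. Invariant predictors

Let $\mathcal X$ be a standard Borel space. An *environment* $e$ is a law $P_e$ of $(X,Y)\in\mathcal X\times\mathbb R$ with $\mathbb E_eY^2<\infty$. It is *non-atomic* if the law of $X$ is. A *predictor* is a measurable map $f:\mathcal X\to\Omega$. We take $\Omega=\mathbb R$ for the square loss, and $\Omega=(0,1)$ with $Y\in\{0,1\}$ for the logistic loss.

Given a set $\mathcal T$ of $k\ge1$ training environments, IRM is the problem

$$
\begin{aligned}
\underset{\Phi,\,w}{\text{minimize}}\quad&\sum_{e\in\mathcal T}\mathbb E_e\,\ell(w\circ\Phi(X),Y)\\
\text{subject to}\quad&w\in\operatorname*{argmin}_{\bar w}\ \mathbb E_e\,\ell(\bar w\circ\Phi(X),Y),\quad e\in\mathcal T,
\end{aligned}
\tag{P-IRM}
$$

over all measurable representations $\Phi$ and classifiers $w$. For both losses, the constraint says that $w\circ\Phi(X)=\mathbb E_e[Y\mid\Phi(X)]$. Hence a predictor $f$ arises from a feasible pair if and only if it is calibrated in every environment, i.e., $\mathbb E_e[Y\mid f]=f$ [3], [9]. Equivalently,

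$$
\mathbb E_e\big[(Y-f)\,\mathbb I(f\in B)\big]=0\quad\text{for all bounded Borel }B. \tag{1}
$$

Following [3], let $\mathcal I(\mathcal E)$ be the set of predictors satisfying (1) for all $e\in\mathcal E$. We say that invariance *transfers* from $\mathcal T$ to an environment $q$ if $\mathcal I(\mathcal T)\subseteq\mathcal I(q)$.

### B. The residual of an environment

Define the finite signed measures

$$
p_e(A)=P_e(X\in A),\qquad u_e(A)=\mathbb E_e[Y\,\mathbb I(X\in A)],\qquad r_e(v)=u_e-v\,p_e .
$$

We call $r_e$ the *residual* of $e$. For a family $\mathcal E$, let $V_{\mathcal E}(v)=\operatorname{span}\{r_e(v):e\in\mathcal E\}$ and

$$
\operatorname{rank}\mathcal E=\sup_{v\in\mathbb R}\dim V_{\mathcal E}(v),\qquad
\dim\mathcal E=\dim\operatorname{span}\{(p_e,u_e):e\in\mathcal E\}. \tag{2}
$$

Whenever finitely many environments are under consideration, we let $\mu$ be the sum of their marginals $p_e$ and $\mathcal W$ the span of all their $p_e$ and $u_e$. In a basis of $\mathcal W$, the residuals are the columns of a matrix whose entries are affine in $v$. Considering its minors shows that the rank in (2) is the rank of this matrix over $\mathbb R(v)$.

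We identify elements of $\mathcal W$ with their $\mu$-densities. Versions are chosen for a basis and extended linearly, so that identities in $\mathcal W$ hold at every $x$. Writing $r_e(v,x)$ for the density of $r_e(v)$, we have

$$
\mathbb E_e[\psi(f)(Y-f)]=\int\psi(f(x))\,r_e(f(x),x)\,d\mu(x) \tag{3}
$$

whenever the left-hand integrand is integrable.

### C. Strict feasibility

Our regularity condition asks that invariance be attainable by a predictor that randomizes among finitely many values. Explicitly, a *soft predictor* on a measurable set $G$ consists of distinct levels $v_1,\dots,v_n\in\Omega$, measurable weights $g_1,\dots,g_n$ on $G$, and a measurable map $f_0:\mathcal X\setminus G\to\Omega$. The weights must sum to one and be bounded below by a positive constant. The soft predictor is *invariant* if

$$
\int_Gg_j\,dr_e(v_j)=0,\qquad
\mathbb E_e\big[(Y-f_0)\,\mathbb I(X\notin G,\ f_0\in B)\big]=0 \tag{4}
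$$

for all $j$, all $e\in\mathcal T$, and all bounded Borel $B$. We call $\mathcal T$ *strictly feasible* if $\mathcal X$ is an increasing countable union of sets $G$, each carrying an invariant soft predictor with at least $k+2$ levels.

This condition involves only the training environments. The next proposition verifies it both when the causal features have a fixed distribution and when their distribution shifts.

**Proposition 1.** *The set $\mathcal T$ is strictly feasible in each of the following cases.*

*(a) The mean of $Y$ is the same in all $e\in\mathcal T$, and some bounded $h(X)$ satisfies $\mathbb E_eh=0$ and $\mathbb E_e[hY]=1$ for all $e\in\mathcal T$. This holds if, for some statistic $C$ of $X$, the law of $(C,Y)$ does not depend on $e$ and $\mathbb E[Y\mid C]$ is not constant.*

*(b) Up to a Borel isomorphism, $X=(T,S)\in J\times\mathcal S$, where $J\subseteq\Omega$ is an open interval and $T\in\mathcal I(\mathcal T)$. The measures $p_e,u_e$ have densities with respect to $dt\times\nu$ for some $\sigma$-finite $\nu$. The $2k$ functions $p_e(t,\cdot),u_e(t,\cdot)\in L_1(\nu)$ depend continuously on $t$ and are linearly independent for almost every $t$.*

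*Proof.* See Appendix A. ∎

Soft predictors are useful because, on non-atomic spaces, their randomization can be removed without changing finitely many integrals. This is a classical consequence of Lyapunov's convexity theorem.

**Proposition 2** (Dvoretzky–Wald–Wolfowitz [10])**.** *Let $\mu$ be a finite non-atomic measure on $G$, let $w_1,\dots,w_d\in L_1(\mu)$, and let $g_1,\dots,g_n\ge0$ be measurable functions summing to one. There is a measurable partition $A_1,\dots,A_n$ of $G$ such that $\int_{A_j}w_l\,d\mu=\int_Gg_jw_l\,d\mu$ for all $j,l$.*

## III. The Rank Criterion and Its Implications

### A. Transfer of invariance

We can now state the main result.

**Theorem 1.** *Let the environments in $\mathcal T\cup\{q\}$ be non-atomic and have at least one invariant predictor in common. If $\mathcal T$ is strictly feasible, then the following are equivalent:*

*(i) $\mathcal I(\mathcal T)\subseteq\mathcal I(q)$;*

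*(ii) $\operatorname{rank}(\mathcal T\cup\{q\})=\operatorname{rank}\mathcal T$;*

*(iii) there are $\lambda_e\in\mathbb R(v)$ such that, away from their poles,*

$$
r_q(v)=\sum_{e\in\mathcal T}\lambda_e(v)\,r_e(v). \tag{5}
$$

*The implication (iii) $\Rightarrow$ (i) needs neither non-atomicity nor strict feasibility.*

The existence of one common invariant predictor, typically the causal one, is the premise of IRM. Theorem 1 determines when *every* feasible predictor shares this property.

Constant coefficients in (5) clearly suffice, since (1) is linear in $P_e$. Rational coefficients reach strictly more environments (Section V-B). The distinction resembles that between linear and local linear dependence of operators [11]. Observe also that the coefficients may have poles inside $\Omega$. Although (5) says nothing at those levels, no feasible predictor can be miscalibrated there.

*Proof of Theorem 1.* Statements (ii) and (iii) are equivalent by linear algebra over $\mathbb R(v)$. To show that (i) implies (ii), we use the following lemma, which rests on Proposition 2.

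**Lemma 1.** *Let $\mathcal T\cup\{q\}$ be non-atomic and $\mathcal I(\mathcal T)\subseteq\mathcal I(q)$. Consider an invariant soft predictor with $n\ge2$ levels on a set $G$ such that no nonzero element of $\mathcal W$ vanishes $\mu$-a.e. on $G$. Then, for every $j$,*

$$
V_q(v_j)\subseteq V_{\mathcal T}(v_j)+\bigcap_{i\ne j}V_{\mathcal T}(v_i). \tag{6}
$$

*Proof.* See Appendix B. ∎

As $G$ increases to $\mathcal X$, the subspaces of elements of $\mathcal W$ that vanish a.e. on $G$ decrease to $\{0\}$. Since $\mathcal W$ is finite dimensional, one of them equals $\{0\}$. Strict feasibility thus allows us to apply Lemma 1 with $n\ge k+2$.

Let $\rho=\operatorname{rank}\mathcal T\le k$ and let $R(v)$ be the matrix of training residuals. Fix $j$. By (6), there is a vector $z_j\in\bigcap_{i\ne j}V_{\mathcal T}(v_i)$ with $r_q(v_j)-z_j\in V_{\mathcal T}(v_j)$.

Consider the minors of order $\rho+1$ of $[R(v)\ \ z_j]$. Those that omit the last column vanish identically, and the others are polynomials of degree at most $\rho$. They all vanish at the $n-1\ge\rho+1$ levels $v_i$, $i\ne j$, because there $z_j$ lies in the column space of $R(v_i)$. Hence they vanish identically, and

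$$
\operatorname{rank}[R(v_j)\ \ r_q(v_j)]=\operatorname{rank}[R(v_j)\ \ z_j]\le\rho .
$$

This holds for every $j$. The minors of order $\rho+1$ of $[R(v)\ \ r_q(v)]$ therefore have $n\ge\rho+2$ zeros. Their degree is at most $\rho+1$, so they vanish identically, which proves (ii).

For the converse, we express the calibration error on $q$ in terms of the training errors.

**Lemma 2.** *Suppose (5) holds and let $\psi:\mathbb R\to\mathbb R$ be smooth and compactly supported. There are a constant $c$ and continuous functions $\psi_e$, with $(1+|v|)\psi_e(v)$ bounded, such that every predictor $f$ satisfies*

$$
\mathbb E_q[\psi(f)(Y-f)]=\sum_{e\in\mathcal T}\mathbb E_e[\psi_e(f)(Y-f)]+c. \tag{7}
$$

*Proof.* Let $\mathcal A$ be the finite set of real poles of the $\lambda_e$. Taylor's theorem at each $a\in\mathcal A$ gives

$$
\psi\lambda_e=\psi_e+s_e,
$$

where $\psi_e$ extends continuously to $\mathbb R$ and $s_e$ is a linear combination of the functions $(v-a)^{-l}$, $a\in\mathcal A$, $l\ge1$. Since $\psi$ has compact support, both $s_e$ and $\psi_e$ are $O(1/|v|)$ at infinity. By (5),

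$$
z(v):=\sum_es_e(v)r_e(v)=\psi(v)r_q(v)-\sum_e\psi_e(v)r_e(v). \tag{8}
$$

The first expression shows that the coordinates of $z$ are rational, are bounded at infinity, and have no complex poles outside $\mathcal A$. The second shows that they are bounded near $\mathcal A$. Hence $z$ is a constant element of $\mathcal W$.

By continuity, the right-hand side of (8) equals this constant for every $v\in\mathbb R$. Evaluate it at $(f(x),x)$ and integrate. Each term is bounded by a multiple of the corresponding $|p_e|+|u_e|$, so (3) yields (7) with $c=\int z\,d\mu$. ∎

Applying (7) to the common invariant predictor gives $c=0$. For $f\in\mathcal I(\mathcal T)$, the left-hand side of (7) therefore vanishes for all smooth, compactly supported $\psi$. This is equivalent to (1) for $q$, and proves (i). ∎

Since (7) holds for every predictor, transfer is also stable. Define the calibration error $\operatorname{CE}_e(f)=\mathbb E_e\big|\mathbb E_e[Y\mid f]-f\big|$. Under (iii),

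$$
\big|\mathbb E_q[\psi(f)(Y-f)]\big|\le\sum_{e\in\mathcal T}\sup_v|\psi_e(v)|\cdot\operatorname{CE}_e(f).
$$

### B. Scalar classifiers

In practice, (P-IRM) is relaxed by requiring only that $w=1$ be optimal among scalar multipliers of the output. This is the constraint penalized by IRMv1 [2], [3]. Let $\phi(v)=v$ for the square loss and $\phi(v)=\log\frac{v}{1-v}$ for the logistic loss. The relaxed feasible set $\mathcal I_S(\mathcal E)$ consists of the predictors with

$$
\mathbb E_e\,\phi(f)^2<\infty,\qquad\mathbb E_e[\phi(f)(Y-f)]=0,\qquad e\in\mathcal E .
$$

For this relaxation, the coefficients in (5) must be constant.

**Theorem 2.** *Let $\mathcal T\cup\{q\}$ be non-atomic and $\mathcal T$ strictly feasible. Then $\mathcal I_S(\mathcal T)\subseteq\mathcal I_S(q)$ if and only if $(p_q,u_q)=\sum_{e\in\mathcal T}\lambda_e(p_e,u_e)$ for some $\lambda\in\mathbb R^k$.*

*Proof.* Sufficiency follows by linearity, since $p_q\le\sum_e|\lambda_e|p_e$ ensures integrability.

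For necessity, let $\mathcal C\subset\mathbb R^{k+1}$ be the set of vectors $\big(\mathbb E_e[\phi(f)(Y-f)]\big)_{e\in\mathcal T\cup\{q\}}$ obtained from finite-valued predictors. Let $v_*$ be the zero of $\phi$. Taking $f\equiv v_*$ shows that $0\in\mathcal C$.

The set $\mathcal C$ is convex by the splicing argument of [12, Lemma 2]. Explicitly, given $f,f'$ and $\theta\in[0,1]$, apply Proposition 2 with weights $\theta,1-\theta$ to the integrands in (3) for both predictors. The predictor equal to $f$ on $A_1$ and to $f'$ on $A_2$ realizes the convex combination.

Let $\mathcal C'$ be the projection of $\mathcal C$ on the training coordinates. We claim that $0\in\operatorname{ri}\mathcal C'$. Otherwise, some $\alpha\in\mathbb R^k$ defines a linear functional that is non-negative and not identically zero on $\mathcal C'$. Put $p=\sum_e\alpha_ep_e$ and $u=\sum_e\alpha_eu_e$. Predictors equal to $v$ on a set $A$ and to $v_*$ elsewhere give

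$$
\phi(v)\,[u(A)-v\,p(A)]\ge0\quad\text{for all }v\in\Omega\text{ and all }A .
$$

Since $\phi$ changes sign from negative to positive at $v_*$, we obtain $u=v_*p$ and $p\le0$. Now take an invariant soft predictor on $G$ and a level $v_j\ne v_*$. By (4), $(v_*-v_j)\int_Gg_j\,dp=0$, so $p(G)=0$. Letting $G$ increase to $\mathcal X$ gives $p=u=0$. The functional then vanishes on $\mathcal C'$, a contradiction.

Linear maps commute with relative interiors [13, Thm. 6.6], so $(0,t)\in\operatorname{ri}\mathcal C$ for some $t$. Transfer means that $\mathcal C$ meets the last coordinate axis only at the origin. Thus $t=0$, and the span of $\mathcal C$ does not contain that axis. Consequently, there is a $\lambda\in\mathbb R^k$ with $z_q=\sum_e\lambda_ez_e$ for all $z\in\mathcal C$. The two-valued predictors used above give $r_q(v)=\sum_e\lambda_er_e(v)$ for all $v\in\Omega\setminus\{v_*\}$, which proves the result. ∎

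### C. The role of the hypotheses

Neither non-atomicity nor strict feasibility can be removed from Theorem 1.

**Example 1** (Atoms)**.** Let $a_1,\dots,a_n$ be positive integers with sum $2A$. Deciding whether some subset sums to $A$ is NP-complete [14]. Take $X$ uniform on $\{1,\dots,n+2\}$, binary labels, and

$$
z=(a_1,\dots,a_n,-A,-A),\qquad h=(0,\dots,0,1,-1).
$$

Let $\mathbb E[Y\mid X]$ be $\frac12+\frac h4$ and $\frac12+\frac h4+\frac z{16A}$ in two training environments, and $\frac12$ in $q$. A multiple of $h$ satisfies Proposition 1(a), and $\mathcal I(q)$ contains only the constant $\frac12$.

On every level set of a predictor in $\mathcal I(\mathcal T)$, the entries of $z$ sum to zero. A nonempty proper subset with this property contains exactly one of the last two points, and so solves the instance. Conversely, such a subset and its complement have label means on opposite sides of $\frac12$ and define a nonconstant predictor in $\mathcal I(\mathcal T)$. Thus invariance transfers exactly when the instance has no solution, and deciding transfer is coNP-hard. Condition (ii) fails for every instance, since $z$, $h$, and the constant vector are independent.

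**Example 2** (Pure covariate shift)**.** Let $X\sim\mathcal N(\theta,1)$ and $\mathbb E_\theta[Y\mid X]=X$, and train on $\theta\in\{0,1\}$. An invariant $f$ satisfies $\mathbb E_0[X-f\mid f]=0$ and $\mathbb E_0[(X-f)e^X\mid f]=0$. Hence $\mathbb E_0[(X-f)(e^X-e^f)\mid f]=0$, which forces $f=X$ a.s. Invariance transfers to every $\theta$, although the residuals are independent. This training set is not strictly feasible.

On the other hand, failure of transfer does not depend on irregular predictors.

**Proposition 3.** *Let $\mathcal X=\mathbb R^d$, let all input marginals have Lebesgue densities, and let $\mathcal T$ satisfy Proposition 1(a). If condition (ii) fails, then some finite axis-parallel decision tree belongs to $\mathcal I(\mathcal T)\setminus\mathcal I(q)$.*

*Proof.* See Appendix B. ∎

### D. Vector labels

Now let $Y\in\mathbb R^m$, which includes classification with $m+1$ classes by encoding the first $m$ as indicators. Conditions (1) and (4) are read coordinatewise. The space $\mathcal W$ is spanned by the $p_e$ and the coordinates of the $u_e$, and $V_{\mathcal E}(v)$ by the coordinates of the $r_e(v)$. In this setting, the condition of Lemma 1 is itself the criterion.

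**Theorem 3.** *Let $\mathcal T\cup\{q\}$ be non-atomic, and let $C$ be a statistic of $X$ such that $(C,Y)$ has the same law in all these environments. Suppose the prediction range $\Omega\ne\emptyset$ is the interior of the convex hull of the support of $\mathbb E[Y\mid C]$. Then $\mathcal I(\mathcal T)\subseteq\mathcal I(q)$ if and only if*

$$
V_q(v)\subseteq V_{\mathcal T}(v)+\bigcap_{v'\in\Omega\setminus\{v\}}V_{\mathcal T}(v')\quad\text{for all }v\in\Omega. \tag{9}
$$

*Proof.* See Appendix C. ∎

For softmax predictors, the hypothesis on $\Omega$ holds when $C$ has Gaussian class-conditional laws with a common nonsingular covariance and affinely independent means.

## IV. Choosing Training Environments

We return to scalar labels. Theorem 1 identifies the nonlinear counterpart of general position: the training residuals must span those of the target family over $\mathbb R(v)$. The next result counts the environments this takes and shows that, as in the linear case, a generic choice is optimal.

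Call a family $\{P_\theta\}$ *analytic* if $\theta$ ranges over a connected open subset of a Euclidean space and $\int h\,dp_\theta$, $\int h\,du_\theta$ are real analytic in $\theta$ for every bounded measurable $h$.

**Corollary 1.** *Let $\mathcal E$ be a family of non-atomic environments with $\mathcal I(\mathcal E)\ne\emptyset$ whose nonempty finite subsets are strictly feasible. For every such subset $\mathcal T$,*

$$
\begin{aligned}
\mathcal I(\mathcal T)=\mathcal I(\mathcal E)&\iff\operatorname{rank}\mathcal T=\operatorname{rank}\mathcal E,\\
\mathcal I_S(\mathcal T)=\mathcal I_S(\mathcal E)&\iff\dim\mathcal T=\dim\mathcal E .
\end{aligned}
$$

*The smallest such sets have $\operatorname{rank}\mathcal E$ and $\dim\mathcal E$ elements respectively, and no finite set suffices when these numbers are infinite. Moreover,*

$$
\operatorname{rank}\mathcal E\le\dim\mathcal E\le2\operatorname{rank}\mathcal E-1. \tag{10}
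$$

*If $\mathcal E$ is analytic and these numbers are finite, almost every choice of that many parameters suffices.*

*Proof.* The equivalences follow by applying Theorems 1 and 2 to each $q\in\mathcal E$. The minimal sizes follow by extracting bases.

Let $U=\operatorname{span}\{(p_e,u_e):e\in\mathcal E\}$ and $\rho=\operatorname{rank}\mathcal E$. Each $V_{\mathcal E}(v)$ is a linear image of $U$, which gives the first inequality in (10). The map $(p,u)\mapsto(u,u-p)$ embeds $U$ in $V_{\mathcal E}(0)\times V_{\mathcal E}(1)$, so $\dim U\le2\rho$.

Suppose $\dim U=2\rho<\infty$. The embedding is then onto, and both factors have dimension $\rho$. Since $u-2p=2(u-p)-u$, the space $V_{\mathcal E}(2)$ contains both factors, so they coincide. They therefore contain $p_e=r_e(0)-r_e(1)$, and surjectivity gives $(0,p_e)\in U$. By linearity of (1), any $f\in\mathcal I(\mathcal E)$ then satisfies $p_e(f\in B)=0$ for all bounded $B$, which is impossible.

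Finally, if $\rho<\infty$, there are a level $v$ and bounded functions $h_1,\dots,h_\rho$ such that $\det\big[\int h_i\,dr_{\theta_j}(v)\big]$ is nonzero for some $(\theta_1,\dots,\theta_\rho)$. This determinant is analytic, so it is nonzero almost everywhere. The same argument applies to the pairs $(p_\theta,u_\theta)$. ∎

The two-environment guarantee of [3] for finite spaces thus extends to a family as in Corollary 1 only if its rank is at most two. Inequality (10) also quantifies the benefit of richer classifiers asked about in [2]. The constraints of (P-IRM) stop changing after $\rho$ well-chosen environments, and those of the relaxation after at most $2\rho-1$. We show next that both ends of (10) are attained.

## V. Applications

### A. Conditionally independent spurious features

Let $Y\in\{0,1\}$ with $P_e(Y=1)=\pi\in(0,1)$. Let the non-atomic input $X$ be an injective measurable function of $(C,S)$. Given $Y=y$, the features $C$ and $S$ are independent with laws $M_y$ and $Q_{e,y}$, where $M_0\ne M_1$. Proposition 1(a) applies, and

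$$
r_e(v)=(1-v)\pi\,M_1\otimes Q_{e,1}-v(1-\pi)\,M_0\otimes Q_{e,0}.
$$

The measures $M_0$ and $M_1$ are linearly independent. For $v\notin\{0,1\}$, a combination of residuals therefore vanishes only if the same combinations of the $Q_{e,0}$ and of the $Q_{e,1}$ vanish. Hence rank and dimension coincide, and invariance transfers exactly to the affine combinations of the training distributions. These are the combinations underlying risk extrapolation [15].

In the model of [4], the $Q_{e,y}$ are Gaussian, and distinct Gaussians are linearly independent [16]. A finite training set thus transfers invariance to no other environment of the model, even one whose parameters interpolate the training ones. In that model, $Q_{e,0}$ is the reflection of $Q_{e,1}$. This lets us determine the size of the failure up to a factor that depends on neither $k$ nor the dimension of $S$.

**Proposition 4.** *Let $\Omega=(0,1)$ and suppose each $Q_{e,0}$ is the image of $Q_{e,1}$ under one fixed measurable map. Put $\gamma=\sup_B[M_1(B)-M_0(B)]$ and $D=\inf_{\lambda\in\mathbb R^k}\|Q_{q,1}-\sum_e\lambda_eQ_{e,1}\|$. Then*

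$$
\tfrac13\,\pi(1-\pi)\,\gamma D\ \le\sup_{f\in\mathcal I(\mathcal T)}\operatorname{CE}_q(f)\ \le\ D .
$$

*Proof.* For $f\in\mathcal I(\mathcal T)$ and $|\psi|\le1$, the function $\psi(f)(Y-f)$ is bounded by one and has mean zero in every training environment. Its mean under $q$ is thus at most $\|P_q-\sum_e\lambda_eP_e\|\le\|Q_{q,1}-\sum_e\lambda_eQ_{e,1}\|$. This proves the upper bound.

By the Hahn–Banach theorem, there is a function $h$ with $|h|\le1$, $\int h\,dQ_{e,1}=0$ for $e\in\mathcal T$, and $\int h\,dQ_{q,1}=D$. Let $B$ attain $\gamma$ and set

$$
H=[\mathbb I(C\in B)-M_0(B)]\,h(S),\qquad\bar g=\tfrac13[1+\mathbb I(C\in B)].
$$

In every environment, $\mathbb E[H\,\mathbb I(Y=0)]=0$. The mean of $H\,\mathbb I(Y=1)$ is zero in $\mathcal T$ and $\pi\gamma D$ in $q$. The levels

$$
v_+=\frac{\mathbb E[\bar gY]}{\mathbb E[\bar g]},\qquad v_-=\frac{\mathbb E[(1-\bar g)Y]}{\mathbb E[1-\bar g]}
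$$

do not depend on the environment and satisfy $v_-<\pi<v_+$. Apply Proposition 2 to a basis of $\mathcal W$ with the weights $g=\bar g+H/3\in[0,1]$ and $1-g$. Predict $v_+$ on the first resulting set and $v_-$ on the second. This predictor $f$ is in $\mathcal I(\mathcal T)$, while

$$
\big|\mathbb E_q[(Y-f)\,\mathbb I(f=v_-)]\big|=\tfrac13(1-v_-)\pi\gamma D\ge\tfrac13(1-\pi)\pi\gamma D. \qquad\blacksquare
$$

### B. Arbitrary interventions on a discrete attribute

Let $C$ take $n_c$ values and let $Y$ be binary. Fix a law of $(C,Y)$ with full support under which they are dependent. An attribute $S$, such as a color, takes $n_s$ values, and an environment may choose its law given $(C,Y)$ arbitrarily. The input is $X=(C,S,Z)$, where $Z$ is independent uniform noise.

Put $N=n_c(n_s-1)$. The family has $2N$ free parameters, on which it depends affinely, so $\dim\mathcal E=2N+1$. For fixed $v$, every residual is determined by a signed measure on the values of $(C,S)$, and all these measures have the same $C$-marginal. Hence $\operatorname{rank}\mathcal E\le N+1$, and (10) gives equality.

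By Corollary 1, $N+1$ generic environments certify invariance under every intervention on $S$, although their affine hull has only half the affine dimension of the family. The scalar relaxation needs $2N+1$ environments.

### C. A linear Gaussian structural model

The motivating example of [2] is

$$
X_1\sim\mathcal N(0,\sigma^2),\qquad Y=X_1+\mathcal N(0,\sigma^2),\qquad X_2=Y+\mathcal N(0,1),
$$

with independent noises and environments indexed by $\sigma>0$. Take $T=X_1$ and $S=X_2$. For fixed $t$, the density $p_\sigma(t,\cdot)$ is proportional to a Gaussian density of variance $1+\sigma^2$, and

$$
u_\sigma(t,s)=p_\sigma(t,s)\,\frac{t+\sigma^2s}{1+\sigma^2}.
$$

In a vanishing combination of these functions, the terms with the largest $\sigma$ dominate as $s\to\infty$, so both of their coefficients are zero. The functions are thus independent, and Proposition 1(b) applies. Every finite subfamily has full rank. Consequently, for any finite training set and any further $\sigma$, some predictor is exactly invariant in training and is not invariant at $\sigma$.

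## VI. Conclusion

For non-atomic, strictly feasible problems, we characterized the environments to which invariance transfers. The criterion is linear dependence over the rational functions for IRM, and over the reals for its scalar relaxation. It yields the exact number of environments each formulation needs, and these numbers differ by less than a factor of two. The results describe the feasible set of IRM and do not rank its elements by test risk. They also leave open training sets that are not strictly feasible, where Example 2 shows that a different answer is needed.

## Appendix A: Proof of Proposition 1

*(a)* Let $\bar v$ be the common mean and $n=k+2$. Choose distinct, sufficiently small $t_1,\dots,t_n$ summing to zero. On $G=\mathcal X$, the weights $g_j=(1+t_jh)/n$ and levels $v_j=\bar v+t_j$ satisfy (4). Given $C$ as in the statement, take for $h$ a multiple of the centered indicator of $\{\mathbb E[Y\mid C]>\bar v\}$.

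*(b)* The set $J_0$ of points $t$ at which independence holds is open and has full measure in $J$. Write it as an increasing countable union of sets $K$, each a finite union of disjoint compact intervals of positive length. Take $G=(K\cup(J\setminus J_0))\times\mathcal S$ and $f_0=T$. The second condition in (4) holds because $T$ is invariant. On the null set $(J\setminus J_0)\times\mathcal S$ we use uniform weights, so it remains to define the weights on $K\times\mathcal S$.

We first build weights that are nearly invariant. Cut each interval of $K$ into $n$ equal cells and use all $M$ cell endpoints as levels. On each cell, give weight $n^{-2}/M$ to every level and a further $(1-n^{-2})/2$ to each of its two endpoints. Asymptotic notation refers to $n\to\infty$ with $K$ fixed.

Fix one interval of $K$, with levels $v_0<\dots<v_n$, spacing $\Delta=\Theta(1/n)$, and cells $I_j=[v_{j-1},v_j]$. Set $I_0=I_{n+1}=\emptyset$. The function $m_e(t)=\int p_e(t,s)\,d\nu(s)$ is continuous, and invariance of $T$ gives $\int u_e(t,s)\,d\nu(s)=t\,m_e(t)$. The defect at level $v_j$ is therefore

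$$
d_{e,j}:=\int_Gg_j\,dr_e(v_j)=\frac{1-n^{-2}}2\int_{I_j\cup I_{j+1}}(t-v_j)\,m_e(t)\,dt+O(n^{-3}).
$$

For $0<j<n$, symmetry allows us to replace $m_e(t)$ by $m_e(t)-m_e(v_j)$. Uniform continuity then gives $d_{e,j}=o(n^{-2})$ uniformly in $j$. The two end defects are $O(n^{-2})$, so $\sum_j|d_{e,j}|=o(1/n)$.

We now cancel these defects. Define

$$
a_e=\frac1{n\Delta}\sum_{j=0}^nd_{e,j},\qquad c_{e,j}=\sum_{i<j}d_{e,i}-j\Delta a_e\quad(0\le j\le n),
$$

which are uniformly $o(1/n)$. By continuity, independence, and compactness, there is a $\kappa>0$ such that

$$
\Big\|\sum_e\big[\alpha_ep_e(t,\cdot)+\beta_eu_e(t,\cdot)\big]\Big\|_{L_1(\nu)}\ge\kappa\sum_e(|\alpha_e|+|\beta_e|)
$$

for all $t\in K$ and all $\alpha,\beta$. Integrating over $I_j$ gives the same bound in $L_1(I_j\times\mathcal S)$ with constant $\kappa\Delta$. By the Hahn–Banach theorem, for $1\le j\le n$ there is a function $h_j$ on $I_j\times\mathcal S$ with

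$$
\int h_j\,dp_e=a_e,\qquad\int h_j\,du_e=c_{e,j}+v_ja_e,\qquad\sup|h_j|\le\frac{o(1/n)}{\kappa\Delta}=o(1).
$$

On that cell, add $h_j$ to $g_j$ and subtract it from $g_{j-1}$. The new defect is $d_{e,j}+c_{e,j}-c_{e,j+1}-\Delta a_e=0$ for $j<n$, and $d_{e,n}+c_{e,n}=0$ for $j=n$. Repeat this on every interval of $K$. For large $n$, all weights remain at least $n^{-2}/M$ and $M\ge k+2$. ∎

## Appendix B: Proofs of Lemma 1 and Proposition 3

*Proof of Lemma 1.* Write $V_i=V_{\mathcal T}(v_i)$ and suppose (6) fails at $j$. Let $z$ be $r_q(v_j)$ or, for vector labels, one of its coordinates lying outside the right-hand side of (6). There is a linear functional $L_j$ on $\mathcal W$ that vanishes on $V_j$ and on $\bigcap_{i\ne j}V_i$, with $L_j(z)=1$.

In finite dimensions, the annihilator of an intersection is the sum of the annihilators. Hence $L_j=-\sum_{i\ne j}L_i$ for functionals $L_i$ vanishing on $V_i$.

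By the hypothesis on $G$, the functionals $w\mapsto\int_Ghw\,d\mu$ with $h$ bounded separate the points of $\mathcal W$, so they form its whole dual. Represent $L_i$ by a bounded $h_i$ for $i\ne j$, and put $h_j=-\sum_{i\ne j}h_i$, which represents $L_j$.

For small $|t|$, the weights $g_i+th_i$ sum to one and are bounded away from zero. Proposition 2 provides a partition $A_1,\dots,A_n$ of $G$ such that

$$
\int_{A_i}w\,d\mu=\int_Gg_iw\,d\mu+tL_i(w)\quad\text{for all }w\in\mathcal W\text{ and all }i. \tag{11}
$$

Let $f^t$ equal $v_i$ on $A_i$ and $f_0$ outside $G$. By (4), (11), and $L_i|_{V_i}=0$, we have $f^t\in\mathcal I(\mathcal T)$. However, the relevant coordinate of $\mathbb E_q[(Y-f^t)\,\mathbb I(f^t=v_j)]$ equals $c+t$, with $c$ independent of $t$. It is nonzero for some small $t$, contradicting $\mathcal I(\mathcal T)\subseteq\mathcal I(q)$. ∎

*Proof of Proposition 3.* Here $G=\mathcal X$. If (ii) fails, the proof of Theorem 1 shows that (6) fails for some $j$. It therefore suffices to realize (11) by a *grid partition*, whose parts are unions of cells of a finite axis-parallel grid.

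Let $\mathcal M$ be the convex set of arrays $(\int g_iw_l\,d\mu)_{i,l}$, where the $w_l$ form a basis of $\mathcal W$ and the $g_i\ge0$ sum to one. Let $\mathcal M_0$ consist of the arrays of grid partitions. By Proposition 2 and approximation of Borel sets by finite unions of boxes, $\mathcal M_0$ is dense in $\mathcal M$.

The set $\mathcal M_0$ is also convex. Indeed, for finitely many finite non-atomic measures on the line and any $\theta\in[0,1]$, some finite union of intervals carries the fraction $\theta$ of each [17]. Given two grid partitions, pass to a common grid. In each cell, apply this result to the first-coordinate marginals of the positive and negative parts of the $w_l$ restricted to that cell. Using the first partition on the selected slabs and the second elsewhere realizes the convex combination.

Convex sets with the same closure have the same relative interior [13, Thm. 6.3], so $\operatorname{ri}\mathcal M\subseteq\mathcal M_0$. The weights $g_i+th_i$ are bounded away from zero, so every segment of weights ending at them can be prolonged. Their array thus lies in $\operatorname{ri}\mathcal M$ [13, Thm. 6.4]. ∎

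## Appendix C: Proof of Theorem 3

Write $V=V_{\mathcal T}$, $W(v)=\bigcap_{v'\in\Omega\setminus\{v\}}V(v')$, and $\eta=\mathbb E[Y\mid C]$. Note that $\mathbb EY\in\Omega$.

*Necessity.* For every $v\in\Omega$ there is a function $g_v(C)$, bounded above and away from zero, with $\mathbb E[g_v(C)(\eta-v)]=0$. Otherwise, the convex set of these expectations would miss the origin. Separation would then give a $\theta\ne0$ with $\theta^\top(\eta-v)\ge0$ a.s., contradicting $v\in\Omega$.

Fix $v_1\in\Omega$. By finite dimensionality, there are distinct $v_2,\dots,v_n\in\Omega\setminus\{v_1\}$, $n\ge2$, with $W(v_1)=\bigcap_{i\ge2}V(v_i)$. Give level $v_i$ the weight $\varepsilon g_{v_i}$. Give the remaining weight $g=1-\varepsilon\sum_ig_{v_i}$ to the level $\mathbb E[gY]/\mathbb E[g]$, merging weights if this level is already present. For small $\varepsilon>0$, this is an invariant soft predictor on $\mathcal X$. Lemma 1 yields (9) at $v_1$.

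*Sufficiency.* The set $\mathcal A=\{a\in\Omega:W(a)\not\subseteq V(a)\}$ is finite. Indeed, vectors $w_a\in W(a)\setminus V(a)$ are linearly independent, because $V(a)$ contains all of them except $w_a$.

Let $f\in\mathcal I(\mathcal T)$. If $B\subseteq\Omega$ is Borel and $z:B\to\mathcal W$ is a bounded Borel map with $z(v)\in V(v)$, then

$$
\int_{\{f\in B\}}z(f(x),x)\,d\mu(x)=0. \tag{12}
$$

To see this, use the pseudoinverse to express $z(v)$ in terms of the coordinates of the training residuals, with Borel coefficients. Invariance gives (12) on the part of $B$ where $|v|$ and these coefficients are at most $N$. Dominated convergence lets $N\to\infty$.

Outside $\mathcal A$, condition (9) says that $V_q(v)\subseteq V(v)$. Hence (12) gives (1) for $q$ on all bounded $B\subseteq\Omega\setminus\mathcal A$.

For $a\in\mathcal A$, write a coordinate of $r_q(a)$ as $z+w$ with $z\in V(a)$ and $w\in W(a)$. By (12), $z$ integrates to zero on $\{f=a\}$ and $w$ integrates to zero on $\{f\ne a\}$. The corresponding coordinate of $\mathbb E_q[(Y-f)\,\mathbb I(f=a)]$ therefore equals $\int w\,d\mu$, which does not depend on $f\in\mathcal I(\mathcal T)$. It is zero for the constant predictor $\mathbb EY$, which is invariant in all the environments. It is thus zero for every $f\in\mathcal I(\mathcal T)$, and $f\in\mathcal I(q)$. ∎
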